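# Balancing DPO Gradients Can Suppress the Best Response: Sharp Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Balancing the gradients of winning and losing responses has been proposed as a way to make Direct Preference Optimization (DPO) robust to distribution shift. The supporting theory, due to Ma et al. (2025), compares single updates under uniformly sampled pairs. We follow the same updates through training and find that the advantage can reverse. In this model, DPO never takes the best of $n$ responses below its initial probability. The balanced update, started within a constant factor of uniform, can reduce that probability by a factor $\exp((1-\varepsilon)\pi\sqrt{n/3})$ and needs about that much time to recover. The constant $\pi/\sqrt3$ is optimal for noiseless labels, even among arbitrary time-varying response weights. We also determine the sharp exponent for all evenly spaced Bradley–Terry rewards. With the exact softmax gradient, the worst-case factor becomes $e^{\Theta(n)}$, already for bounded rewards. Finally, we show that clipping the response weights makes the factor polynomial for noiseless labels.

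## 1. Introduction

Large language models are commonly aligned using pairwise human preferences. DPO (Rafailov et al., 2023) does so with a single classification loss and no separate reward model. As a function of the two response probabilities, this loss has the larger derivative at the less likely response (Feng et al., 2024).

Ma et al. (2025) call this *gradient imbalance* and study it in a model with orthogonal logits and uniformly sampled pairs. There DPO moves logit $i$ by a residual $w_i$, while their balanced update moves it by $p_iw_i$, where $p_i$ is the response's probability. Their Theorem 3 compares the extrema of these two profiles, and they conclude that DPO is more biased under distribution shift. This leaves two questions:

1. **Persistence:** Does the one-step advantage extend to the training trajectory?
2. **Worst-Case Cost:** If it does not, how much harm can reweighting do?

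In this paper, we answer both by tracking the best response. A balanced update slows down any response that starts out less likely. Its competitors rise first and accelerate as they rise. We show that this turns a constant initial handicap into a superpolynomial one, and we find exactly where the amplification stops.

Our contributions are the following:

1. **A Sharp Lower Bound for Balancing:** For every $\alpha\in(0,1]$, weighting by $p_i^\alpha$ can lower the log-probability of the best response by $(1-\varepsilon)\pi\sqrt{n/3}$. For DPO, which is the case $\alpha=0$, the loss is zero.
2. **A Matching Limit on All Reweightings:** For noiseless labels or evenly spaced rewards, no choice of response weights does asymptotically more harm. Thus an arbitrarily small power $\alpha$ already attains the worst case.
3. **Exact Gradients and Clipping:** Restoring the softmax term omitted from the balanced update raises the worst-case loss in log-probability to $\Theta(n)$. In the original model, clipping the weights lowers it to $O(\log n)$ for noiseless labels.

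## 2. Related Works

We discuss works that 1) rebalance DPO, or 2) analyze the dynamics of softmax policies.

Among the former, Ma et al. (2025) is the source of our model. AdaDPO (Chen et al., 2026) equalizes the two derivatives within each pair using detached coefficients, and clips these coefficients in practice. The balance guarantees in both papers concern individual updates and do not bound the best response's probability during training.

Among the latter, Shi et al. (2024) prove linear convergence of tabular DPO under uniform sampling with rewards in $[0,1]$. Xu et al. (2026) solve the margin dynamics of several losses on two responses. Razin et al. (2024) explain falling probabilities of preferred responses through embedding geometry. Our effect grows with the number of responses and needs no shared features.

The closest lower bounds concern softmax policy gradient. Its convergence rate depends on the smallest probability ever given to the best action (Mei et al., 2020a). Mei et al. (2020b) identify the self-reinforcing pull of a likely suboptimal action, with a bandit escape time inversely proportional to the best action's initial probability. Li et al. (2021) obtain exponential lower bounds using many states. Our examples use the same self-reinforcement, but they have one prompt and all initial probabilities are $\Theta(1/n)$. To our knowledge, neither these bounds nor the matching upper bounds were known for preference learning.

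Our proofs use barriers for cooperative differential equations (Smith, 1995), the logistic smoothing familiar from the Sommerfeld expansion, and the standard conservation of the logit sum under softmax gradients.

## 3. Preliminaries

### 3.1 Formulation

Fix a prompt and responses $0,\dots,n-1$, with rewards $r_0>r_1\ge\dots\ge r_{n-1}$ and range $R=r_0-r_{n-1}$. Response $i$ beats $k$ with probability $P_{ik}=\sigma(r_i-r_k)$, where $\sigma$ is the sigmoid. Put $b_i=\sum_kP_{ik}$, and let $g=(b_0-b_1)/n$ be the gap in win rates.

Rewards are **evenly spaced** with density $\lambda$ if $r_i=-i/\lambda$. We include the limit $\lambda=0$ of **noiseless labels**, where $P_{ik}=1=1-P_{ki}$ for $i<k$ and $P_{ii}=1/2$.

The policy is $p_i=e^{s_i}/\sum_ke^{s_k}$, and training starts at the reference policy. The reference is **$K$-flat** if its probabilities differ by a factor of at most $K$. Write $h_i=s_i-s_i(0)$. With $\beta=1$, the DPO loss is, up to a constant factor,

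$$\mathcal L(h)=\frac1{n^2}\sum_{i,k}P_{ik}\log(1+e^{h_k-h_i}).$$

We have $\mathcal L(0)\le1$ and $\partial\mathcal L/\partial h_i=-w_i/n^2$, where

$$w_i=b_i-\sum_k\sigma(h_i-h_k)=\sum_k\big[\sigma(h_k-h_i)-P_{ki}\big].\tag{1}$$

It follows that

$$|w_i|\le n,\qquad\sum_iw_i=0,\qquad h_j\ge h_i\ \Longrightarrow\ w_i-w_j\ge b_i-b_j.\tag{2}$$

### 3.2 Assumptions

We work in the continuous-time version of the model of Ma et al. (2025).

**Assumption 1.** The parameter gradients of the logits are orthogonal and have a common constant norm. The logits can therefore be treated as the parameters.

**Assumption 2.** Pairs are sampled uniformly, and training follows the expected update with an infinitesimal step size.

## 4. Theory

All proofs are in Appendix A.

### 4.1 General Analysis

**Definition 1.** A **reweighted flow** solves $\dot h_i=a_i(t)w_i$ with $h(0)=0$, for continuous weights $a_i\ge0$. The **$\alpha$-balanced flow** is the case

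$$\dot h_i=(np_i)^\alpha\,w_i/n.\tag{3}$$

The case $\alpha=0$ is DPO. For $\alpha=1$ we get $\dot p_i=p_i(w_ip_i-\sum_jw_jp_j^2)$, the balanced update in Theorem 2 of Ma et al. (2025). The flows (3) all decrease $\mathcal L$, have the same stationary points, and have the same velocity at the uniform policy.

**Definition 2.** The **reversal** of a trajectory is

$$\rho=\sup_{t\ge0}\ \max_{i<j}\ \big(h_j(t)-h_i(t)\big).$$

Its **deficit time** $\mathcal T$ is the measure of $\{t:p_0(t)<p_0(0)\}$.

The reversal is the largest shift of log-odds toward a worse response. In particular, $p_0(t)\ge e^{-\rho}p_0(0)$ at all times.

**Proposition 1.** Every reweighted flow has $\rho\le R$. DPO has $\rho=\mathcal T=0$. With noiseless labels and a $K$-flat reference, DPO spends total time at most $(K+1)^2n^3$ with $p_0<1/2$.

**Lemma 1.** From a $K$-flat reference, the $\alpha$-balanced flow has $\mathcal T\le4ng^{-2}(Ke^\rho)^\alpha$.

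### 4.2 Synthetic Instance

Our hard instance has evenly spaced rewards and the reference

$$p(0)\ \propto\ (1/K,\,1,\dots,1).\tag{4}$$

The following heuristic predicts its behavior. Take noiseless labels, and suppose most responses have risen far above response $0$ and come to rest. Let $N(y)$ count those within distance $y$ of the highest logit, and let $\xi$ be a standard logistic variable. The condition $w_j=0$ then reads approximately

$$\mathbb E\,N(y+\xi)-N(y)=1,$$

where the $1$ is the comparison lost to response $0$. Since $\mathbb E\xi^2=\pi^2/3$, this suggests $N(y)=3y^2/\pi^2$. Label noise adds a term $\lambda y$.

We therefore set $c=3/\pi^2$ and define $D=D(n,\lambda)>0$ by

$$cD^2+\lambda D=n.\tag{5}$$

### 4.3 Detailed Analysis

#### 4.3.1 Arbitrary Reweighting

Proposition 1 gives no bound on the reversal for noiseless labels, where $R=\infty$. Nevertheless, the reversal is bounded even if an adversary chooses the weights.

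**Theorem 1.** For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all $n\ge2$ and $\lambda\ge0$, every reweighted flow with evenly spaced rewards satisfies

$$\rho\le(1+\varepsilon)D+C_\varepsilon.$$

#### 4.3.2 Balanced Updates

Balancing attains this adversarial bound.

**Theorem 2.** Let $\alpha\in(0,1]$ and $\varepsilon\in(0,1)$. There are $K$ and $D_0$, depending only on $\alpha$ and $\varepsilon$, with the following property. For evenly spaced rewards with $D(n,\lambda)\ge D_0$, the $\alpha$-balanced flow from the reference (4) satisfies

$$p_0(t)\le e^{-(1-\varepsilon)D}\,p_0(0)$$

throughout a time interval of length at least $e^{\alpha(1-\varepsilon)D}$. In particular, $\rho\ge(1-\varepsilon)D$.

**Corollary 1.** Fix $\alpha$, $\varepsilon$ and $K$ as in Theorem 2, and let $n$ be large.

- Fix $\lambda\ge0$. Over $K$-flat references, the worst-case values of both $\rho$ and $\alpha^{-1}\log\mathcal T$ lie between $(1-2\varepsilon)\pi\sqrt{n/3}$ and $(1+2\varepsilon)\pi\sqrt{n/3}$.
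- Let $R\to\infty$ with $R=o(\sqrt n)$. Over $K$-flat references and *all* rewards of range $R$, the worst-case value of $\rho$ lies between $(1-2\varepsilon)R$ and $R$.

On the noiseless instance, DPO gives the best response at least half of the mass at all but a polynomial amount of time. The balanced flow leaves it superpolynomially unlikely for superpolynomially long. Hence the one-step comparison cannot be strengthened to a general advantage along the trajectory.

#### 4.3.3 Exact Softmax Gradients

The update $p_iw_i$ neglects the derivative of the softmax normalizer, so one may ask whether that approximation causes the problem. To remove it, let a sample in which $i$ beats $k$ contribute $\sigma(h_k-h_i)(\nabla_sp_i-\nabla_sp_k)$. This keeps DPO's sample weight and is exactly balanced. Summing with weights $P_{ik}$ gives $\sum_iw_i\nabla_sp_i$, that is,

$$\dot h_i=p_i(w_i-\bar w),\qquad\bar w=\sum_kp_kw_k.\tag{6}$$

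**Theorem 3.** The flow (6) has the following properties.

(a) For every $n\ge200$ there is an instance with rewards in $[-6,7]$, gap $g\ge1/2000$ and a $200$-flat reference, on which

$$p_0(t)\le e^{-n/6}p_0(0)\qquad\text{and}\qquad p_1(t)\ge1-e^{-n/6}$$

throughout a time interval of length at least $e^{n/6}$.

(b) For all rewards and every $K$-flat reference,

$$p_0(t)\ge p_*:=\frac g{6nK}\Big(1+\frac{24K}{g^2}\Big)^{-n}\quad\text{for all }t,\qquad\text{and}\qquad\mathcal T\le\frac{nK}{g^2p_*}.$$

With $K=200$ and $g\ge1/2000$, the worst-case drop and deficit time are therefore both $e^{\Theta(n)}$. In part (a), the policy collapses onto a response that has probability $O(1/n)$ under both the reference and the optimum $p_i^*\propto p_i(0)e^{r_i}$.

## 5. Method

Theorem 2 relies on weights that become very unequal. A natural remedy is to replace $(np_i)^\alpha$ in (3) by $\operatorname{clip}((np_i)^\alpha,\Lambda^{-1/2},\Lambda^{1/2})$ for some $\Lambda\ge1$.

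**Proposition 2.** Suppose labels are noiseless and a reweighted flow has $\max_ia_i(t)\le\Lambda\min_ia_i(t)$ at all times. Then $\rho\le\sqrt{2\Lambda+2}\,\log n$, and so

$$p_0(t)\ge n^{-\sqrt{2\Lambda+2}}\,p_0(0).$$

Clipping is usually motivated by numerical stability. Here it changes the worst case from superpolynomial to polynomial even with infinitesimal steps.

## 6. Discussion and Limitation

Our results concern population flows with orthogonal logits, and we report no experiments. They apply to the update analyzed by Ma et al. (2025) and to its exact version (6). The practical losses of that paper and of Chen et al. (2026) use other, pair-dependent coefficients, so we do not contradict their empirical gains.

We measure the probability of the best response. In our examples the mass moves to other highly ranked responses, so the expected reward need not fall. The worst-case reversal for unevenly spaced rewards with $R=\Omega(\sqrt n)$ remains open, and we do not claim that Proposition 2 is tight.

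## 7. Conclusion

Under uniform sampling, DPO's implicit rewards always respect the true ranking. Every positive power of balancing can break this ranking, and on evenly spaced rewards it does so as badly as any reweighting can. A general guarantee for balanced training therefore needs an additional ingredient, such as bounded weights.

## Impact Statement

This theoretical work identifies a failure mode of an alignment update and one way to limit it. We foresee no direct harmful use.

## References

- Chen, S., Ciobanu, M., Mao, Q., and Das, R. AdaDPO: Self-adaptive direct preference optimization with balanced gradient updates. arXiv:2605.28440, 2026.
- Feng, D., Qin, B., Huang, C., Zhang, Z., and Lei, W. Towards analyzing and understanding the limitations of DPO: A theoretical perspective. arXiv:2404.04626, 2024.
- Li, G., Wei, Y., Chi, Y., and Chen, Y. Softmax policy gradient methods can take exponential time to converge. arXiv:2102.11270, 2021.
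- Ma, Q., Shi, J., Jin, C., Hwang, J.-N., Belongie, S., and Li, L. Gradient imbalance in direct preference optimization. arXiv:2502.20847, 2025.
- Mei, J., Xiao, C., Szepesvári, C., and Schuurmans, D. On the global convergence rates of softmax policy gradient methods. *ICML*, 2020a.
- Mei, J., Xiao, C., Dai, B., Li, L., Szepesvári, C., and Schuurmans, D. Escaping the gravitational pull of softmax. *NeurIPS*, 2020b.
- Rafailov, R., Sharma, A., Mitchell, E., Ermon, S., Manning, C. D., and Finn, C. Direct preference optimization: Your language model is secretly a reward model. *NeurIPS*, 2023.
- Razin, N., Malladi, S., Bhaskar, A., Chen, D., Arora, S., and Hanin, B. Unintentional unalignment: Likelihood displacement in direct preference optimization. arXiv:2410.08847, 2024.
- Shi, R., Zhou, R., and Du, S. S. The crucial role of samplers in online direct preference optimization. arXiv:2409.19605, 2024.
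- Smith, H. L. *Monotone Dynamical Systems*. American Mathematical Society, 1995.
- Xu, X., Seyfioglu, M. S., and Bouyarmane, K. Margin dynamics for large language model alignment. arXiv:2611.21766, 2026.

## Appendix A. Omitted Proofs

### Proposition 1 Proof

If $i$ maximizes $h_i-r_i$, then $h_i-h_k\ge r_i-r_k$ for all $k$, so $w_i\le0$. Hence $\max_i(h_i-r_i)$ is nonincreasing. Likewise the minimum is nondecreasing. For $i<j$ this gives $h_j-h_i\le R+r_j-r_i\le R$.

For DPO and $i<j$, (2) shows that $h_j-h_i$ has nonpositive derivative whenever it is nonnegative. Thus $\rho=\mathcal T=0$.

Now let labels be noiseless. If $p_0<1/2$, then $\sum_{k\ge1}e^{h_k-h_0}>1/K$. Subadditivity of $x/(1+x)$ gives $w_0=\sum_{k\ge1}\sigma(h_k-h_0)\ge1/(K+1)$. At such times $\dot{\mathcal L}\le-w_0^2/n^3\le-(K+1)^{-2}n^{-3}$, while $\mathcal L$ decreases by at most $1$ in total. ∎

### Lemma 1 Proof

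Suppose $p_0(t)<p_0(0)$, and let $k$ maximize $h_k$. Then $h_k>h_0$, so

$$w_0-w_k\ge ng,\qquad p_k(t)\ge p_k(0)\ge\frac1{nK}.\tag{7}$$

Some $i\in\{0,k\}$ thus has $|w_i|\ge ng/2$, and both have $np_i\ge e^{-\rho}/K$. Therefore

$$\dot{\mathcal L}=-n^{-3}\sum_i(np_i)^\alpha w_i^2\le-\frac{g^2}{4n}(Ke^\rho)^{-\alpha}.$$

Integrating over these times proves the claim. ∎

### Logistic Smoothing

Let $\xi$ have distribution function $\sigma$. It is symmetric, with $\mathbb E\xi^2=1/c$ and $\Pr(\xi>y)\le e^{-y}$. For $y\ge0$ put

$$\psi_1(y)=\mathbb E(\xi-y)_+=\log(1+e^{-y}),\qquad\psi_2(y)=\mathbb E(\xi-y)_+^2\le2e^{-y}\le3\psi_1(y).$$

Then $\mathbb E(y+\xi)_+=y+\psi_1(y)$ for $y\ge0$, and

$$\mathbb E(y+\xi)_+^2-y_+^2=\begin{cases}1/c-\psi_2(y),&y\ge0,\\ \psi_2(-y),&y\le0.\end{cases}\tag{8}$$

In both cases this is at most $1/c$. To pass from smooth profiles to integer counts, let $S(x)=x-\lfloor x\rfloor-1/2$.

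**Lemma 2.** Let $N$ be convex on $\mathbb R$, with right derivative at least $\mu>0$ at $t_0$. For every $y$,

$$\big|\mathbb E\big[S(N(y+\xi))\,\mathbf 1\{y+\xi>t_0\}\big]\big|\le\frac1{16\mu}.$$

*Proof.* For $t\ge t_0$ put

$$F(t)=\int_{t_0}^tS(N(t'))\,dt'=\int_{N(t_0)}^{N(t)}S(v)\,(N^{-1})'(v)\,dv.$$

The factor $(N^{-1})'$ is positive, nonincreasing and at most $1/\mu$. The integral of $S$ over any interval has absolute value at most $1/8$. By the second mean value theorem, $|F|\le1/(8\mu)$. Integration by parts shows that the expectation equals $-\int_{t_0}^\infty F(t)\sigma''(t-y)\,dt$, and $\int|\sigma''|=1/2$. ∎

### Theorem 1 Proof

We may assume $\lambda>0$. The case $\lambda=0$ follows by keeping the functions $a_i(t)$ fixed and letting $\lambda\downarrow0$, since solutions converge on compact time intervals.

**Step 1: the constraints.** Fix $\delta\in(0,1/2)$ with $(1-\delta)^{-1/2}\le1+\varepsilon$, and let $Y$ be large depending only on $\delta$. Below, $o(1)$ refers to $Y\to\infty$, uniformly in all other quantities. Define

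$$q(y)=\tfrac c4(y-Y)_+^2+c\big(\tfrac34-\delta\big)(y-3Y)_+^2,\qquad N(y)=\lambda y+q(y).$$

Let $y_v=N^{-1}(v)$ for $v\in\mathbb Z$, and put $H=y_n+Y$. We will show that at all times

$$h_j-h_i\le H-y_{j-i}\qquad\text{for all }i\ne j.\tag{9}$$

This implies $\rho\le H$. For $z\ge0$ we have $N(3Y+z)\ge\lambda z+c(1-\delta)z^2$. Hence $H\le4Y+D/\sqrt{1-\delta}$, which proves the theorem.

**Step 2: the residual at a tight constraint.** Suppose (9) holds, with equality for $(i,j)$. Put $u=j-i$, $y=y_u$ and

$$f_v=\sigma(y-y_v)-\sigma\big((u-v)/\lambda\big).$$

We have $h_k-h_j\le y-y_{k-i}$ for $k\ne i$, and $h_i-h_j=y-H$. Since $y_0=0$, (1) gives

$$w_j\le\sum_{v=-i}^{n-1-i}f_v-G,\qquad G=\sigma(y)-\sigma(y-H).$$

We extend this sum to the absolutely convergent series $\Phi=\sum_{v\in\mathbb Z}f_v$. Since $N'\ge\lambda$, we have $f_v\ge0$ for $v\ge u$, which covers all $v>n-1-i$. For $v<0$ we use $y_v=v/\lambda$ and $u=\lambda y+q(y)$ to get

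$$0\le-f_v\le\sigma\Big(-y+\frac v\lambda\Big)-\sigma\Big(-y+\frac{v-\lceil q(y)\rceil}\lambda\Big).$$

Over $v<0$, the right side telescopes to at most $\lceil q(y)\rceil e^{-y}$. Thus

$$w_j\le\Phi+\lceil q(y)\rceil e^{-y}-G.\tag{10}$$

The middle term vanishes for $y\le Y$. Otherwise it is at most $(1+y^2)e^{-y}=o(1)$.

Next, $\sigma(y-y_v)=\Pr(v\le N(y+\xi))$. By symmetry of $\sigma$, we also have $\sum_v[\sigma((u-v)/\lambda)-\mathbf 1\{v\le u\}]=-1/2$. Therefore

$$\Phi=\mathbb E\lfloor N(y+\xi)\rfloor-u+\tfrac12=\mathbb Eq(y+\xi)-q(y)-\mathbb ES(N(y+\xi)).\tag{11}$$

**Step 3: the residual is negative.** Note that $G=1-o(1)$ when $y\ge Y/2$, because $y-H\le-Y$. There are three cases.

- *Case $y\le Y/2$.* Here $u=\lambda y$ is an integer, so $\mathbb E\lfloor\lambda(y+\xi)\rfloor=u-1/2$ by symmetry. The first form in (11) gives
$$\Phi\le\mathbb Eq(y+\xi)+\Pr(y+\xi>Y)\le(2c+1)e^{y-Y}\le2e^{y-Y}.$$
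Also $G\ge\frac12e^{y-Y/2}-e^{y-Y}$, which exceeds $2e^{y-Y}$ for large $Y$.
- *Case $Y/2<y\le2Y$.* By (8) and $|S|\le1/2$, we have $\Phi\le\frac14+2ce^{-Y}+\frac12$.
- *Case $y>2Y$.* Apply Lemma 2 with $t_0=3Y/2$ and $\mu=cY/4$. Since $\Pr(y+\xi\le t_0)\le e^{-Y/2}$, we get $\mathbb ES(N(y+\xi))=o(1)$. By (8), $\Phi\le1-\delta+o(1)$.

In each case (10) gives $w_j<0$ for large $Y$.

**Step 4: invariance.** For evenly spaced rewards, the reflection $\tilde h_k=-h_{n-1-k}$ satisfies $w_k(\tilde h)=-w_{n-1-k}(h)$. It preserves (9) and sends the tight pair $(i,j)$ to $(n-1-j,\,n-1-i)$. Applying Step 3 to $\tilde h$ gives $w_i>0$.

The constraints hold at time $0$. Whenever they all hold, each tight pair has $w_j<0<w_i$, and these signs persist for a short time. During that time $h_j-h_i$ is nonincreasing. Hence no constraint is ever violated. ∎

### Theorem 2 Proof

**Step 1: constants.** Put $\delta=\varepsilon/7$, $\theta=\alpha/2$ and $A=\alpha^{-1}\log(2/\delta)$. Let

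$$\omega=\tfrac12\big(\mathbb Ee^{\theta\xi}-1\big)>0,\qquad M=\mathbb Ee^{3\theta\xi/2}.$$

Both are finite because $3\theta/2<1$. Choose $\eta\in(0,1]$ with

$$2^{3/2}M\big(\eta e^{\theta A}/\delta\big)^{1/2}\le\omega.\tag{12}$$

Set $T=1+10/(\omega\theta\eta^2)$ and $K=(2T)^{1/\alpha}$. We take $D$ large in terms of these constants. Then $n\ge cD^2$ is large as well.

**Step 2: a change of time.** Let $Z=e^{h_0}/K+\sum_{j\ge1}e^{h_j}$ and $d\tau=(n/Z)^\alpha dt$. In terms of $x_j=e^{-\alpha h_j}$, the flow becomes

$$\frac{dx_j}{d\tau}=-\frac{\alpha w_j}n\quad(j\ge1),\qquad K^\alpha\frac{dx_0}{d\tau}=-\frac{\alpha w_0}n.$$

For $\tau\le T$, (2) gives $|x_0-1|\le1/2$, and so $h_0\le1/\alpha$. The bound $\mathcal L\le1$ gives $h_j-h_0\le2n^2$. Thus $Z$ stays bounded, and $\tau$ reaches $T$ in finite time.

By (2), $K^\alpha x_0+\sum_{j\ge1}x_j$ is conserved. Hence $\sum_{j\ge1}x_j\le n+T\le2n$ for $\tau\le T$. Moreover $h_1\ge\dots\ge h_{n-1}$ throughout, since at a tie the better response has the strictly larger derivative. It follows that $(n-j)x_j\le2n$, so

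$$h_j\ge-A\qquad\text{for }1\le j\le m:=\lfloor(1-\delta)n\rfloor\text{ and }\tau\le T.\tag{13}$$

**Step 3: a rising barrier.** Put $\kappa=(1+\delta)c$, $\mu=\lambda+1/\delta$, $B=\eta n$ and $H_*=(1-5\delta)D$. Let $Q(y)=\kappa y_+^2+\mu y_+$. By (5), for large $D$,

$$Q(H_*)\le(1-4\delta)n+D/\delta\le m-\delta n,\qquad Q'(2H_*)\le\frac{4Q(H_*)}{H_*}\le\frac{4n}{H_*}.\tag{14}$$

For $H\in[0,H_*]$ define the convex function

$$N_H(y)=Q(y)+Be^{-\theta H}(e^{\theta y}-1)_+.$$

For $1\le j\le m$, let $y_j>0$ solve $N_H(y_j)=j$, and set $z_j=H-y_j$. If $z_j\ge-A$, then $y_j\le2H_*$. In that case implicit differentiation and (14) give

$$\frac{dz_j}{dH}=\frac{Q'(y_j)+\theta Be^{-\theta H}}{Q'(y_j)+\theta Be^{-\theta z_j}}\le e^{\theta z_j}\varphi(H),\qquad\varphi(H)=\frac4{\theta\eta H_*}+e^{-\theta H}.\tag{15}$$

Let $H$ start at $0$, follow $dH/d\tau=\omega\eta/(2\varphi(H))$ until it reaches $H_*$, and then stay there. It arrives at time

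$$\frac2{\omega\eta}\int_0^{H_*}\varphi\le\frac2{\omega\eta}\Big(\frac4{\theta\eta}+\frac1\theta\Big)\le T-1.$$

We claim that $h_j>z_j$ for all $1\le j\le m$ and $\tau\le T$. This holds at $\tau=0$. Suppose there is a first contact $h_j=z_j$, and write $z=z_j$, $y=y_j$ and $N=N_H$. By (13), $z\ge-A$.

**Step 4: the residual at the contact.** For $1\le k\le m$ we have $h_k-h_j\ge y-y_k$. Put $\Xi=\mathbb E(N(y+\xi)-m)_+$. Lemma 2 with $t_0=0$ gives

$$\sum_k\sigma(h_k-h_j)\ge\mathbb E\min\{\lfloor N(y+\xi)\rfloor,m\}\ge\mathbb EN(y+\xi)-\frac12-\frac\delta{16}-\Xi.$$

By (8) and $(e^{\theta(y+\xi)}-1)_+\ge e^{\theta(y+\xi)}-1$,

$$\mathbb EN(y+\xi)\ge j+(1+\delta)+(\mu-3\kappa)\psi_1(y)+2\omega Be^{-\theta z}.$$

For $\lambda>0$, extend the next sum to all $k\ge0$ and pair the terms $k=j\pm l$. Since $j=N(y)\ge\lambda y$,

$$\sum_kP_{kj}\le j+\frac12+\sum_{l>j}\sigma(-l/\lambda)\le j+\frac12+\lambda\psi_1(j/\lambda)\le j+\frac12+\lambda\psi_1(y).$$

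The final bound also holds for $\lambda=0$. As $\mu-3\kappa\ge\lambda$, these three estimates and (1) yield

$$w_j\ge2\omega Be^{-\theta z}-\Xi.$$

It remains to bound $\Xi$. For large $D$ and every real $\ell$, (14) gives

$$Q(H+\ell)\le Q(H_*)+\frac{4n}{H_*}\ell_++\ell_+^2\le m-\delta n+Be^{\theta\ell}.$$

Hence $N(H+\ell)-m\le2Be^{\theta\ell}-\delta n$. Take $\ell=\xi-z$, and use $(x-\delta n)_+\le x^{3/2}(\delta n)^{-1/2}$ for $x\ge0$. By (12) and $z\ge-A$,

$$\Xi\le M(2Be^{-\theta z})^{3/2}(\delta n)^{-1/2}\le\omega Be^{-\theta z}.$$

We conclude that

$$\frac{dh_j}{d\tau}=\frac{e^{2\theta z}w_j}n\ge\omega\eta e^{\theta z}.$$

By (15), the left derivative of $z_j$ is at most half of this. That is impossible at a first contact, so the claim holds.

**Step 5: returning to the policy.** Let $\tau\in[T-1,T]$, so that $H=H_*$. Since $Q(\delta D)\ge\delta^2n$, every $j$ with $1\le j\le\delta^2n$ has $y_j\le\delta D$. Hence $h_j\ge(1-6\delta)D$ for these $j$. For large $D$,

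$$Z/n\ge\tfrac12\delta^2e^{(1-6\delta)D}\ge e^{1/\alpha}e^{(1-\varepsilon)D}.$$

Therefore $p_0(t)/p_0(0)=e^{h_0}Z(0)/Z\le e^{-(1-\varepsilon)D}$. In the original time, this interval has length $\int_{T-1}^T(Z/n)^\alpha d\tau\ge e^{\alpha(1-\varepsilon)D}$. ∎

### Corollary 1 Proof

For fixed $\lambda$, (5) gives $D=\pi\sqrt{n/3}+O(1)$. By telescoping, $b_0-b_1=\sigma(R)-\sigma(-1/\lambda)$, which is at least $1/4$ for large $n$ and equals $1$ when $\lambda=0$. The first statement now follows from Theorems 1 and 2 and Lemma 1.

For the second, take $\lambda=(n-1)/R$. Then $D\le n/\lambda=o(\sqrt n)$, so $D=(n-cD^2)/\lambda=(1+o(1))R$. Apply Theorem 2 and Proposition 1. ∎

### Theorem 3 Proof

The flow (6) conserves $\sum_ih_i=0$. Put $Z=\sum_ie^{s_i}$, $d\tau=(n/Z)\,dt$ and $x_i=e^{-s_i}$. Then

$$\frac{dx_i}{d\tau}=-\frac{w_i-\bar w}n\in[-2,2].\tag{16}$$

On a bounded range of $\tau$, the logits are bounded below by (16), and hence above by conservation. So every value of $\tau$ is reached in finite time.

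**(a)** Let $r_0=7$ and $r_1=6$. Add a group $\mathcal M$ of $\lfloor n/2\rfloor-1\ge0.49n$ responses with reward $0$, and a group $\mathcal J$ of $\lceil n/2\rceil-1$ responses with reward $-6$. Then $g\ge0.49(\sigma(7)-\sigma(6))\ge1/2000$.

Initially, let $x_i=200$ on $\{0\}\cup\mathcal M$ and $x_i=1$ on $\{1\}\cup\mathcal J$. By symmetry, the logits within each group remain equal.

For $\tau\le20$, (16) gives $h_0,h_{\mathcal M}\le\log(5/4)$. As long as also $x_{\mathcal J}\le2$, we have $\sigma(h_{\mathcal J}-h_{\mathcal M})\ge2/7$. By (1),

$$w_{\mathcal J}\le ne^{-6}-\tfrac27(0.49n),\qquad w_1\ge-1-ne^{-6}.$$

Consequently $d(x_{\mathcal J}-x_1)/d\tau=(w_1-w_{\mathcal J})/n\ge1/10$. Since $x_1>0$, the value $x_{\mathcal J}$ first reaches $2$ at some $\tau_1\in[1/2,20]$.

On $[\tau_1-0.01,\tau_1]$ we have $x_{\mathcal J}\ge1.98$. Conservation then gives

$$s_1=h_1\ge\Big(\frac n2-1\Big)\log1.98-\frac n2\log\frac54\ge0.22n,$$

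and all other logits are negative. Hence both $p_0(t)/p_0(0)$ and $1-p_1(t)$ are at most $\frac54ne^{-0.22n}\le e^{-n/6}$. In the original time, the interval has length at least $e^{0.22n}/(100n)$, which is at least $e^{n/6}$ for $n\ge200$.

**(b)** Put $\zeta=g/(6nK)$, so that $\zeta<p_0(0)$. When $p_0\le\zeta$, the responses with $h_k\le h_0$ have total probability at most $nKp_0\le g/6$. By (2),

$$\frac{w_0-\bar w}n\ge g\Big(1-\frac g6\Big)-2\cdot\frac g6\ge\frac g2.$$

Suppose $p_0(t)<\zeta$, and let $t_0$ be the last earlier time with $p_0=\zeta$. On $[t_0,t]$ the logit $s_0$ increases. Since $x_0$ stays positive, $\tau$ advances by at most $2x_0(t_0)/g$. By (16), $x_k(t)\le x_k(t_0)+4x_0(t_0)/g$ for all $k$. Jensen's inequality gives

$$\sum_k\big(s_k(t_0)-s_k(t)\big)_+\le\sum_k\log\Big(1+\frac{4p_k(t_0)}{g\zeta}\Big)\le n\log\Big(1+\frac{24K}{g^2}\Big).$$

By conservation, no logit rises by more than this amount. Hence $p_0(t)\ge p_*$.

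Finally, $\dot{\mathcal L}=-n^{-2}\sum_{i<k}p_ip_k(w_i-w_k)^2$. By (7), this is at most $-g^2p_*/(nK)$ whenever $p_0(t)<p_0(0)$. Integrating gives the bound on $\mathcal T$. ∎

### Proposition 2 Proof

Let $W=\sqrt{2\Lambda+2}$. We show that the constraints

$$h_j-h_i\le W\log\frac n{j-i}\qquad(i<j),$$

which hold at time $0$, are preserved. Suppose they all hold, with equality for $(i,j)$, and put $u=j-i$. Then $h_i<h_j$, and $h_{i+v}-h_j\le W\log(u/v)$ for every response $i+v$ with $v\ge1$. By (1),

$$w_j\le i+\frac12+\sum_{v\ge1}\frac1{1+(v/u)^W}-\Big(j+\frac12\Big)\le u\Big(\int_0^\infty\frac{dv}{1+v^W}-1\Big).$$

Substituting $1/v$ for $v$ on $[1,\infty)$ shows that the last bracket equals

$$\int_0^1\frac{v^{W-2}-v^W}{1+v^W}\,dv\le\frac2{W^2-1}<\frac1\Lambda.$$

So $w_j<u/\Lambda$. The reflection used for Theorem 1 gives $w_i>-u/\Lambda$. Since $h_j>h_i$ and $b_i-b_j=u$, we also have $w_i-w_j>u$. These three strict inequalities persist for a short time, during which one of the following holds:

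- $w_j>0$, and then $w_i>u>\Lambda w_j$;
- $w_i<0$, and then $-w_j>u>-\Lambda w_i$;
- $w_j\le0\le w_i$.

In each case $a_jw_j-a_iw_i\le0$, so the constraint cannot be violated. ∎
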